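# A Short Proof of Ioffe's Second Order Sufficient Condition for a Minimum

Claude

*Autonomous unpublished manuscript*

We give a short direct proof of Ioffe's second order sufficient condition for a local minimum of $g(F(x))$ on a subset of a Banach space. Here $g$ is convex and Lipschitz (for instance, continuous and sublinear), $F$ is twice differentiable at the reference point, and the set satisfies Ioffe's hypothesis of uniform approximation by first and second order tangents. The proof uses only Taylor's formula, the definitions and a one-line change of parameter. It also yields quadratic growth and avoids an unjustified step in the original argument.

*Keywords:* Optimization problem, local minimum, second order tangent set, critical cone, quadratic growth.

*2020 Mathematics Subject Classification:* 49K27, 90C46, 90C48.

## 1. Introduction

This note is concerned with the problem

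$$\text{minimize } J(x)=g(F(x)),\quad \text{s.t. } x\in U\subset X, \tag{1}$$

in which $F$ maps a Banach space $X$ into a Banach space $Y$ and $g$ is a convex function on $Y$. For continuous sublinear $g$, Ioffe [7, Theorem 4.1] gave a second order condition sufficient for a local minimum in (1). The set $U$ need be neither convex nor closed. It is only required that its nearly critical points be well approximated by first and second order tangents. Our purpose is to prove this theorem more simply.

The closest predecessor of the theorem is due to Frankowska and Osmolovskii [4], who treated the case $Y=\mathbb R$, $g(y)=y$. According to the account in [7, Example 4.2], on which we rely, an approximation hypothesis of the same type already appears there. Second order theory for composite functions goes back to Ioffe [6] and Burke [2]. For the use of second order tangent sets we refer to Cominetti [3], Penot [8], Bonnans, Cominetti and Shapiro [1], and Gfrerer, Ye and Zhou [5].

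The only proof of the theorem known to us is that of [7]. It argues by contradiction. It introduces a modulus for the approximation hypothesis, builds sequences of tangent pairs $(h_m,v_m)$, estimates $v_m$, passes to the dual formula for the directional derivative of $g$, and finally removes a first order term in $h_m$. The reason given for this last step is not sufficient (Example 3.3 below).

The observation behind our proof is that the first order term need not be removed. If $v$ is a second order tangent along $h$, then so is $h+v$, and *the second order condition can be applied to the pair $(h,h+v)$*. For each $x\in U$ near the reference point, the hypotheses then supply a point close to $F(x)$ at which $g$ is large, and the Lipschitz property of $g$ finishes the proof. The modulus, the sequences of tangent pairs, the estimate of $v$ and the dual formula all disappear. Criticality of $h$ is never used, so the same argument also proves the second sufficiency theorem of [7], Theorem 4.4.

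Two ingredients are taken from [7]. One is the use of Taylor's formula to separate nearly critical directions from the others. The other is the invariance of the second order tangent set just mentioned, which serves there only to compare hypotheses with those of [4].

The second section contains the definitions and a proof of this invariance. The theorem is stated and proved in the third section, and the fourth applies it to mathematical programming.

## 2. Preliminaries

Fix $\bar x\in U$ and put $\bar y=F(\bar x)$. We write $d(x,U)$ for the distance from $x$ to $U$. A vector $h$ belongs to the *tangent cone* $T(U,\bar x)$ if $d(\bar x+t_mh,U)=o(t_m)$ along some sequence of positive $t_m\to0$. For such $h$, a vector $v$ belongs to the *second order tangent set* $T^2(U,\bar x;h)$ if $d(\bar x+t_mh+t_m^2v,U)=o(t_m^2)$ along some sequence of positive $t_m\to0$.

The following fact and the substitution that proves it are a special case of [7, Proposition 2.3]. Related invariance properties can be found in [3] and [5].

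**Proposition 2.1.** *If $v\in T^2(U,\bar x;h)$, then $h+v\in T^2(U,\bar x;h)$.*

**Proof.** Take $t_m<1$ as in the definition and put $s_m=t_m-t_m^2>0$. Then

$$t_mh+t_m^2v=s_mh+t_m^2(h+v).$$

Since $t_m^2=s_m^2+o(s_m^2)$, this gives $d(\bar x+s_mh+s_m^2(h+v),U)=o(s_m^2)$. □

For a finite convex function $g$, we denote by $\partial g(\bar y)$ its subdifferential and by

$$g'(\bar y;y)=\inf_{t>0}t^{-1}\big(g(\bar y+ty)-g(\bar y)\big)$$

its directional derivative. By the very definitions, for all $y\in Y$,

$$g(\bar y+y)\ge g(\bar y)+g'(\bar y;y),\qquad g(\bar y+y)\ge g(\bar y)+\sup_{y^*\in\partial g(\bar y)}\langle y^*,y\rangle. \tag{2}$$

## 3. Basic model – proof of sufficiency

We make two assumptions on the cost function:

(H$_1$) $g$ is convex and Lipschitz on $Y$ with constant $L$;

(H$_2$) $F$ is Fréchet differentiable near $\bar x$ and twice Fréchet differentiable at $\bar x$.

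Every continuous sublinear $g$ satisfies (H$_1$), because $g(y)-g(z)\le g(y-z)\le L\|y-z\|$ with $L=\sup_{\|y\|\le1}g(y)<\infty$. Put $A=F'(\bar x)$ and $B=\frac12F''(\bar x)$. Under (H$_2$), Taylor's formula reads

$$F(\bar x+u)=\bar y+Au+B(u,u)+o(\|u\|^2). \tag{3}$$

Let $K$ be any subset of $T(U,\bar x)$. The main example is the *critical cone*

$$K_c=\{h\in T(U,\bar x):\ g'(\bar y;Ah)\le0\}.$$

The approximation hypothesis is as follows.

(H$_3$) To each $\lambda>0$ there corresponds an $\varepsilon>0$ such that, whenever $u\in U-\bar x$, $\|u\|\le\varepsilon$ and $g'(\bar y;Au)\le\varepsilon\|u\|$, one can find $h\in K$ and $v\in T^2(U,\bar x;h)$ with

$$\|h-u\|\le\lambda\|u\|,\qquad \|h+v-u\|\le\lambda\|u\|^2. \tag{4}$$

For $K=K_c$ this is hypothesis (H$_4$) of [7], so the next theorem contains [7, Theorem 4.1].

**Theorem 3.1.** *Let* (H$_1$)–(H$_3$) *hold, and suppose that for some $c_0>0$*

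$$\sup_{y^*\in\partial g(\bar y)}\langle y^*,Av+B(h,h)\rangle\ge c_0\|h\|^2,\qquad\forall\,h\in K,\ \ \forall\,v\in T^2(U,\bar x;h). \tag{5}$$

*Then for every $c\in(0,c_0)$ we have $J(x)\ge J(\bar x)+c\|x-\bar x\|^2$ for all $x\in U$ close to $\bar x$. In particular, $\bar x$ is a strict local minimum in* (1).

**Proof.** Put $M=\|A\|+3\|B\|$ and fix $\lambda\in(0,1)$ so small that

$$c_1:=c_0(1-\lambda)^2-\lambda LM>c.$$

Take $\varepsilon$ from (H$_3$), and let $u\in U-\bar x$ with $\|u\|\le\varepsilon$.

If $g'(\bar y;Au)>\varepsilon\|u\|$, then by (3), (H$_1$) and (2)

$$J(\bar x+u)\ge g(\bar y+Au)-O(\|u\|^2)\ge J(\bar x)+\varepsilon\|u\|-O(\|u\|^2). \tag{6}$$

Otherwise take $h$ and $v$ from (H$_3$) and put $z=\bar y+A(h+v)+B(h,h)$. By Proposition 2.1, condition (5) applies to the pair $(h,h+v)$, so (2) gives

$$g(z)\ge J(\bar x)+c_0\|h\|^2.$$

By (4), $(1-\lambda)\|u\|\le\|h\|\le2\|u\|$. Hence, by (3) and (4),

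$$\|F(\bar x+u)-z\|\le\|A(u-h-v)+B(u-h,u)+B(h,u-h)\|+o(\|u\|^2)\le\lambda M\|u\|^2+o(\|u\|^2),$$

and therefore

$$J(\bar x+u)\ge g(z)-L\|F(\bar x+u)-z\|\ge J(\bar x)+c_1\|u\|^2-o(\|u\|^2). \tag{7}$$

The remainders in (6) and (7) come from (3) and depend only on $u$. So in both cases $J(\bar x+u)\ge J(\bar x)+c\|u\|^2$ once $\|u\|$ is small enough. □

**Remark 3.2.** (a) The proof uses (H$_3$) for one value of $\lambda$ only. For a strict local minimum, it is enough to have it for some $\lambda\in(0,1)$ with $\lambda LM<c_0(1-\lambda)^2$.

(b) The conclusion can fail for $c=c_0$. Take $X=Y=U=K=\mathbb R$, $\bar x=0$, $g(y)=y$, $F(x)=x^2-x^4$ and $c_0=1$.

(c) Theorem 4.4 of [7] assumes (H$_3$) for a certain cone $K=K_c(\Lambda)\subset T(U,\bar x)$. It also assumes (5) on this cone, up to a factor 2, with the supremum taken over a nonempty set $\Lambda\subset\partial g(\bar y)$. This implies (5), so that result is also a case of Theorem 3.1. □

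**Example 3.3.** We explain why Proposition 2.1 is needed. The proof of [7, Theorem 4.1] arrives at

$$\sup_{y^*\in\partial g(\bar y)}\langle y^*,A(h_m+v_m)+B(h_m,h_m)\rangle\le o(\|h_m\|^2) \tag{8}$$

with $h_m\in K_c$. It then deletes the term $Ah_m$ on the ground that $\langle y^*,Ah_m\rangle\le0$. But deleting a nonpositive term may increase the left side.

For instance, let $X=Y=U=\mathbb R$, $\bar x=0$, $F(x)=x$ and $g(y)=\max\{y,0\}$. Then $\partial g(0)=[0,1]$, $K_c=(-\infty,0]$, and (H$_1$)–(H$_3$) hold with $K=K_c$. For positive $t_m\to0$ put

$$u_m=-t_m,\qquad h_m=-t_m-t_m^2,\qquad v_m=t_m^2.$$

Then $J(u_m)=J(0)$, and (4) holds with $\lambda=t_m$. The left side of (8) is zero. After $Ah_m$ is deleted it becomes $t_m^2$, which is not $o(|h_m|^2)$.

Condition (5) fails in this example, but the step in question makes no use of (5). Thus the example concerns only that step, and the statement of [7, Theorem 4.1] is correct by Theorem 3.1. □

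## 4. An application to mathematical programming

Following [7], we conclude with the problem

$$\text{minimize } f_0(x),\quad\text{s.t. } f_i(x)\le0,\ i=1,\dots,k;\quad G(x)=0,\quad x\in U, \tag{9}$$

where $G$ takes values in a Banach space $Z$. Let $\bar x$ be feasible, with $f_i(\bar x)=0$ for $i=0,\dots,k$. Fix $\gamma>0$ and put $Y=\mathbb R^{k+1}\times Z$,

$$F(x)=(f_0(x),\dots,f_k(x),G(x)),\qquad g(\alpha_0,\dots,\alpha_k,\zeta)=\max_{0\le i\le k}\alpha_i+\gamma\|\zeta\|.$$

**Corollary 4.1.** *Suppose that these $F$ and $g$ satisfy* (H$_2$) *and* (H$_3$) *for some $K\subset T(U,\bar x)$. Suppose also that, for some $c_0>0$,*

$$\max_{0\le i\le k}\Big(f_i'(\bar x)v+\tfrac12f_i''(\bar x)(h,h)\Big)+\gamma\Big\|G'(\bar x)v+\tfrac12G''(\bar x)(h,h)\Big\|\ge c_0\|h\|^2$$

*for all $h\in K$ and $v\in T^2(U,\bar x;h)$. Then for every $c\in(0,c_0)$ we have $f_0(x)\ge c\|x-\bar x\|^2$ at all feasible points of* (9) *close to $\bar x$.*

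**Proof.** Here $\bar y=0$ and $g$ is continuous and sublinear. By the Hahn–Banach theorem, $g(y)=\sup_{y^*\in\partial g(0)}\langle y^*,y\rangle$, so the displayed inequality is (5). Theorem 3.1 gives

$$\max_{0\le i\le k}f_i(x)\ge c\|x-\bar x\|^2>0$$

for feasible $x\ne\bar x$ close to $\bar x$. Since $f_i(x)\le0$ for $i\ge1$, the maximum equals $f_0(x)$. □

Theorems 5.4 and 5.6 of [7] follow by taking for $K$ the cones used there.

## References

[1] J. F. Bonnans, R. Cominetti, A. Shapiro: *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optimization 9 (1999) 466–492.

[2] J. V. Burke: *Second order necessary and sufficient conditions for convex composite NDO*, Math. Programming 38 (1987) 287–302.

[3] R. Cominetti: *Metric regularity, tangent sets and second order optimality conditions*, Appl. Math. Optimization 21 (1990) 265–287.

[4] H. Frankowska, N. P. Osmolovskii: *Second order optimality conditions for minimization on a general set. I: Applications to mathematical programming*, J. Math. Analysis Appl. 529/2 (2024), art. no. 127384.

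[5] H. Gfrerer, J. J. Ye, J. Zhou: *Second-order optimality conditions for nonconvex set-constrained optimization problems*, Math. Oper. Research 47 (2022) 2344–2365.

[6] A. D. Ioffe: *Necessary and sufficient conditions for a local minimum. 3: Second order conditions and augmented duality*, SIAM J. Control Optimization 17 (1979) 266–288.

[7] A. D. Ioffe: *On second order sufficient conditions for a minimum*, J. Convex Analysis 31/4 (2024) 1151–1163.

[8] J.-P. Penot: *Second-order conditions for optimization problems with constraints*, SIAM J. Control Optimization 37/1 (1998) 303–318.
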